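\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Jb}{\mathbb{J}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Div}{\mathrm{div}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pair}[2]{\langle #1 , #2 \rangle_{\Omega}}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{hypOCP}{Hypotheses (OCP)}

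\title{A Short Proof of the Sensitivity Relation for Mean-Field Optimal Control Problems of Bolza Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Hadamard-type sensitivity relation of Bonnet and Frankowska: at almost every time along an optimal trajectory, the Hamiltonian and the opposite of the averaged costate form a superdifferential of the value function. The setting is theirs, namely a Bolza problem over compactly supported measures whose data are locally Lipschitz and continuously differentiable in the state, and grow at most quadratically in a possibly unbounded control. The proof does not linearise the non-local flow and needs no formula for the gradient of the Hamiltonian. It rests instead on an exact identity for the increment of the cost.
\end{abstract}


\section{Introduction}

Mean-field optimal control describes a large population of agents by a probability measure, which a central planner steers through a non-local continuity equation. As in finite dimensions, such problems can be studied by means of the Pontryagin maximum principle (``PMP'' for short), see e.g. \cite{AK,BF-PMP}, or by means of their value function. The two approaches are connected by the \textit{sensitivity relations}, according to which the Hamiltonian and the costate of the PMP yield a generalised gradient of the value function. For ordinary differential equations, these relations go back to \cite{FR} when the value function is smooth, and to \cite{CF,CV,Zhou} among others when it is not.

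In the space of measures, the sensitivity relation for Bolza problems was stated by Bonnet and Frankowska in \cite[Theorem 5]{BF}, with a sketch of proof. Their argument expands the non-local flow with respect to its initial time and measure, identifies the first-order term as the solution of a linearised Cauchy problem, and puts this solution in duality with the costate. It is carried out in full in \cite[Section 4]{BF-Sens}, for Mayer problems with a compact control set and together with a Fr\'echet-type variant. The underlying linearisation formulas take up about a dozen pages \cite[Appendices A and B]{BF-Sens}. More recently, relations involving classical derivatives of the value function were obtained for stochastic mean-field problems in \cite{CNW}.

\medskip

In this paper, we prove \cite[Theorem 5]{BF} under its original hypotheses, recalled as \textbf{(OCP)} below, without differentiating any flow. Three observations make this possible. First, the costate can be paired with the actual difference of two trajectories. The error is then exactly the Taylor remainder of the Hamiltonian, a scalar quantity to which dominated convergence applies. Second, this computation only uses that the costate is driven by the gradient of the Hamiltonian, so that this gradient never has to be computed. Third, the resulting estimate is uniform in time, which lets us treat a shift of the initial time, of either sign, as one more perturbation of the initial state.

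The ingredients are known, and our contribution is to combine them so as to bypass the linearisation theory. Pairing the costate with a difference of trajectories is the device behind Rozonoer's increment formula \cite{Roz} and Mangasarian's sufficient conditions \cite{Man}. Related computations appear in the finite-dimensional sensitivity analysis of \cite{Zhou}, and in the mean-field sufficient conditions of \cite[Chapter 6]{CD}. Representing measures by random variables is an idea of P.-L. Lions, see \cite[Chapter 5]{CD}. It was developed for deterministic control in \cite{CLOS}, and the PMP is written as a Hamiltonian system on random variables in \cite{AK}.

The article is organised as follows. Section \ref{section:Preli} gathers the tools, of which two are quoted without proof: the well-posedness of the state equation and the superposition principle. Section \ref{section:OCP} describes the control problem. In Section \ref{section:Value}, we prove the sensitivity relation. We then show on an example that the value function may be discontinuous in time under \textbf{(OCP)}, which is why we do not take up the subsequent theorems of \cite{BF}.


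\section{Preliminaries}
\label{section:Preli}

This section fixes our notation, which mostly follows \cite{AGS,BF}.

\subsection{Random variables and calculus in Wasserstein spaces}

We write $\Pcal_c(\R^n)$ for the set of compactly supported Borel probability measures on $\R^n$, and $\Pcal(K)$ for those concentrated on a set $K$. Balls are closed, and we set $B_R(\mu) := \cup_{x \in \supp(\mu)} B(x,R)$ and $\M_1(\mu) := \int |x| \dd\mu(x)$. The pushforward of $\mu$ by a map $f$ is $f_{\#}\mu$, the Wasserstein distance of order $p$ is $W_p$, and $\Gamma_o(\mu,\nu)$ is the set of $W_2$-optimal plans between $\mu$ and $\nu$. If $\nu \in \Pcal_c(\R^{2d})$ has first marginal $\pi^1_{\#}\nu = \mu$, its \textit{barycentric projection} $\bar\nu \in L^2(\R^d,\R^d;\mu)$ is characterised by
\begin{equation}
\label{eq:Bary}
\langle \bar\nu , \F \rangle_{L^2(\mu)} = \int_{\R^{2d}} \langle r , \F(x) \rangle \dd\nu(x,r) \qquad \text{for all } \F \in L^{\infty}(\R^d,\R^d;\mu).
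\end{equation}

Given random vectors $A,B$ on a probability space $(\Omega,\Pb)$, we denote by $[A]$ the law of $A$, by $[A,B]$ their joint law, and by $\|A\|_p$ the norm of $A$ in $L^p(\Omega)$. We also set $\pair{A}{B} := \int_{\Omega} \langle A,B \rangle \dd\Pb$. Since $[A,B]$ is a transport plan, one has $W_1([A],[B]) \leq \|A-B\|_{\infty}$.

\begin{Def}[Local differentiability]
\label{def:Diff}
Let $\mu \in \Pcal_c(\R^n)$, and let $\Tan_{\mu}$ be the closure of $\{\nabla \psi : \psi \in C^{\infty}_c(\R^n)\}$ in $L^2(\R^n,\R^n;\mu)$. We call $\phi : \Pcal_c(\R^n) \to \R$ locally differentiable at $\mu$, with gradient $\nabla\phi(\mu) \in \Tan_{\mu}$, if
\begin{equation*}
\phi(\nu) = \phi(\mu) + \int_{\R^{2n}} \langle \nabla\phi(\mu)(x) , y-x \rangle \dd\gamma(x,y) + o_R(W_2(\mu,\nu))
\end{equation*}
for all $R>0$, $\nu \in \Pcal(B_R(\mu))$ and $\gamma \in \Gamma_o(\mu,\nu)$.
\end{Def}

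The normalisation $\nabla\phi(\mu) \in \Tan_{\mu}$ is what makes the gradient unique. It is implicit in \cite{BF}, and written out in \cite[Definition 2.8]{BF-Sens}. The next fact is known, see \cite[Proposition 3.6]{BF-PMP} and also \cite{GT}, and we include a proof for completeness.

\begin{prop}[Chain rule]
\label{prop:Chain}
Let $X \in L^{\infty}(\Omega,\R^n)$, and let $\phi$ be locally differentiable at $\mu := [X]$. Then, as $A \to 0$ in $L^{\infty}(\Omega,\R^n)$,
\begin{equation*}
\phi([X+A]) = \phi(\mu) + \pair{\nabla\phi(\mu)(X)}{A} + o(\|A\|_{\infty}).
\end{equation*}
\end{prop}

\begin{proof}
Set $\xi := \nabla\phi(\mu)$, $\delta := \|A\|_{\infty} \leq 1$ and $\nu := [X+A] \in \Pcal(B_1(\mu))$. Take $\gamma_0 \in \Gamma_o(\mu,\nu)$ and $\gamma_1 := [X,X+A]$, and let $I_j := \int \langle \xi(x),y-x \rangle \dd\gamma_j$. By definition $\phi(\nu) = \phi(\mu) + I_0 + o(\delta)$, so we must show that $I_1 - I_0 = o(\delta)$. Both plans satisfy $\int |y-x|^2 \dd\gamma_j \leq \delta^2$. For $\psi \in C^{\infty}_c(\R^n)$, the Cauchy--Schwarz inequality and Taylor's formula thus give
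\begin{equation*}
\Big| I_j - \int_{\R^n} \psi \dd(\nu-\mu) \Big| \leq \delta \, \|\xi - \nabla\psi\|_{L^2(\mu)} + \tfrac{1}{2} \delta^2 \sup |\nabla^2\psi|, \qquad j \in \{0,1\}.
\end{equation*}
Hence $\limsup_{\delta \to 0} |I_1-I_0|/\delta \leq 2\|\xi - \nabla\psi\|_{L^2(\mu)}$, which is arbitrarily small because $\xi \in \Tan_{\mu}$.
\end{proof}

\subsection{Continuity equations}

Fix $T>0$ and a Borel field $b : [0,T] \times \R^n \to \R^n$. As in \cite[Section 8.1]{AGS}, a \textit{solution} of $\partial_t \nu(t) + \Div(b(t)\nu(t)) = 0$ is a narrowly continuous curve of probability measures which satisfies the equation in the sense of distributions, and for which
\begin{equation}
\label{eq:Integrable}
\int_0^T \int_{\R^n} |b(t,z)| \dd\nu(t)(z) \dd t < +\infty.
\end{equation}
Every solution is carried by characteristics, see \cite[Theorem 3.4]{AC}.

\begin{thm}[Superposition principle]
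\label{thm:Superposition}
If $\nu(\cdot)$ is such a solution, there exists a probability measure $\Pb$ on $\Omega := C^0([0,T],\R^n)$, concentrated on the absolutely continuous solutions of $\dot\omega(t) = b(t,\omega(t))$, under which $\omega(t)$ has law $\nu(t)$ for every $t \in [0,T]$.
\end{thm}

We also need the Cauchy--Lipschitz theorem for non-local fields, which gives a meaning to the control problem, see \cite{BF-Inc} or \cite[Corollary 2.12]{BF-PMP}.

\begin{thm}[Well-posedness]
\label{thm:WP}
Let $w : [0,T] \times \Pcal_c(\R^d) \times \R^d \to \R^d$ be measurable in time. Assume that there are integrable functions $a(\cdot)$ and, for each compact set $K \subset \R^d$, $a_K(\cdot)$ such that
\begin{equation*}
|w(t,\mu,x)| \leq a(t) \big( 1+|x|+\M_1(\mu) \big), \qquad |w(t,\mu,x) - w(t,\nu,y)| \leq a_K(t) \big( W_1(\mu,\nu) + |x-y| \big)
\end{equation*}
whenever $\mu,\nu \in \Pcal(K)$ and $x,y \in K$. Then for each $\rho>0$, there exists $R \geq \rho$ with the following property. For all $s \in [0,T]$ and $\mu_s \in \Pcal(B(0,\rho))$, the problem
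\begin{equation*}
\partial_t \mu(t) + \Div_x \big( w(t,\mu(t))\mu(t) \big) = 0, \qquad \mu(s) = \mu_s,
\end{equation*}
has a unique solution on $[s,T]$. It is supported in $B(0,R)$ and given by $\mu(t) = (\Phi_t)_{\#}\mu_s$, where $\partial_t \Phi_t(x) = w(t,\mu(t),\Phi_t(x))$ and $\Phi_s(x) = x$.
\end{thm}


\section{Mean-field optimal control}
\label{section:OCP}

Let $U \subset \R^m$ be closed, $\Ucal := L^2([0,T],U)$ and $\mu^0 \in \Pcal_c(\R^d)$. We consider the Bolza problem
\begin{equation*}
(\mathrm{P}) \quad
\left\{
\begin{aligned}
& \min_{u(\cdot) \in \Ucal} \bigg[ \int_0^T L(\mu(t),u(t)) \dd t + \varphi(\mu(T)) \bigg], \\
& \text{s.t.} \quad \partial_t \mu(t) + \Div_x \big( v(t,\mu(t),u(t))\mu(t) \big) = 0, \quad \mu(0) = \mu^0,
\end{aligned}
\right.
\end{equation*}
where $v : [0,T] \times \Pcal_c(\R^d) \times U \times \R^d \to \R^d$. Up to the names of the constants, the following assumptions are those of \cite{BF}.

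\begin{hypOCP}
There exist $c,c_0>0$ and, for each compact set $K \subset \R^d$, a constant $\ell_K>0$ such that the following holds for all $t,s \in [0,T]$, $u \in U$, $\mu,\nu \in \Pcal(K)$ and $x,y \in K$.
\begin{enumerate}
\item[$(i)$] The velocity $v$ is continuous in $u$, and
\begin{align*}
|v(t,\mu,u,x)| & \leq c \big( 1+|x|+\M_1(\mu) \big) (1+|u|^2), \\
|v(t,\mu,u,x) - v(s,\nu,u,y)| & \leq \ell_K \big( |t-s| + W_1(\mu,\nu) + |x-y| \big) (1+|u|^2).
\end{align*}
\item[$(ii)$] The running cost $L$ is lower semicontinuous in $u$, and
\begin{gather*}
c_0 |u|^2 \leq L(\mu,u) \leq c \, (1+\M_1(\mu))(1+|u|^2), \\
|L(\mu,u) - L(\nu,u)| \leq \ell_K W_1(\mu,\nu)(1+|u|^2).
\end{gather*}
\item[$(iii)$] The final cost $\varphi$ is bounded from below, and $|\varphi(\mu) - \varphi(\nu)| \leq \ell_K W_1(\mu,\nu)$.
\item[$(iv)$] The maps $v$, $L$ and $\varphi$ are locally continuously differentiable with respect to $(x,\mu)$.
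\end{enumerate}
\end{hypOCP}

By $(i)$, Theorem \ref{thm:WP} applies to the field generated by any $u(\cdot) \in \Ucal$. The \textit{Hamiltonian} of $(\mathrm{P})$ is defined for $\nu \in \Pcal_c(\R^{2d})$ by
\begin{equation*}
\Hb(t,\nu,u) := \int_{\R^{2d}} \langle r , v(t,\pi^1_{\#}\nu,u,x) \rangle \dd\nu(x,r) - L(\pi^1_{\#}\nu,u),
\end{equation*}
and we denote by $\Jb(x,r) := (r,-x)$ the symplectic matrix of $\R^{2d}$.

\begin{Def}[State-costate curves]
\label{def:Costate}
A state-costate curve for an admissible pair $(\mu^*(\cdot),u^*(\cdot))$ is a solution $\nu^* : [0,T] \to \Pcal_c(\R^{2d})$ of
\begin{equation}
\label{eq:Ham}
\left\{
\begin{aligned}
& \partial_t \nu^*(t) + \Div_{x,r} \big( \Jb \nabla_{\nu} \Hb(t,\nu^*(t),u^*(t)) \, \nu^*(t) \big) = 0, \\
& \pi^1_{\#} \nu^*(t) = \mu^*(t) \quad \text{for all } t \in [0,T], \\
& \nu^*(T) = \big( \Id , -\nabla\varphi(\mu^*(T)) \big)_{\#} \mu^*(T),
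\end{aligned}
\right.
\end{equation}
where for almost every $t$, the gradient of $\Hb(t,\cdot,u^*(t))$ is taken in the sense of Definition \ref{def:Diff}.
\end{Def}

The PMP associates such a curve to each optimal pair, see \cite[Theorem 4]{BF} and \cite[Section 4]{BF-PMP}. The factor $\Jb$ is missing from the display in \cite[Theorem 4]{BF}. This is a misprint, as it is needed for the first marginal to be transported by $v$. Our proof applies to any state-costate curve, and uses neither the uniqueness nor the maximisation condition asserted in the PMP.


\section{Sensitivity of the value function}
\label{section:Value}

The \textit{value function} of $(\mathrm{P})$ is defined for $(\tau,\mu) \in [0,T] \times \Pcal_c(\R^d)$ by
\begin{equation*}
\Vcal(\tau,\mu) := \inf_{u(\cdot) \in \Ucal} \bigg[ \int_{\tau}^T L(\mu(t),u(t)) \dd t + \varphi(\mu(T)) \bigg],
\end{equation*}
where $\mu(\cdot)$ is the trajectory driven by $u(\cdot)$ with $\mu(\tau) = \mu$. Along an optimal pair, one has
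\begin{equation}
\label{eq:Tail}
\Vcal(s,\mu^*(s)) = \int_s^T L(\mu^*(t),u^*(t)) \dd t + \varphi(\mu^*(T)) \qquad \text{for all } s \in [0,T],
\end{equation}
since a better control on $[s,T]$, preceded by $u^*(\cdot)$ on $[0,s]$, would contradict optimality.

\subsection{The sensitivity relation}

We use the same superdifferential as \cite[Definition 4]{BF}.

\begin{Def}[Hadamard superdifferential]
The set $\eth^+ \Vcal(\tau,\mu)$ consists of the pairs $(\alpha,\xi) \in \R \times L^2(\R^d,\R^d;\mu)$ such that
\begin{equation*}
\limsup_{\substack{\epsilon \to 0^+ \\ \tau+\epsilon h \in [0,T]}} \frac{\Vcal(\tau+\epsilon h,(\Id+\epsilon\F)_{\#}\mu) - \Vcal(\tau,\mu)}{\epsilon} \leq \alpha h + \langle \xi,\F \rangle_{L^2(\mu)}
\end{equation*}
for every $h \in \R$ and $\F \in L^{\infty}(\R^d,\R^d;\mu)$.
\end{Def}

\begin{thm}[Hadamard-type sensitivity]
\label{thm:Main}
Assume \textbf{\textup{(OCP)}}, and let $\nu^*(\cdot)$ be a state-costate curve for an optimal pair $(\mu^*(\cdot),u^*(\cdot))$ of $(\mathrm{P})$. Then for almost every $\tau \in [0,T]$,
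\begin{equation*}
\big( \Hb(\tau,\nu^*(\tau),u^*(\tau)) , -\bar\nu^*(\tau) \big) \in \eth^+ \Vcal(\tau,\mu^*(\tau)).
\end{equation*}
\end{thm}

\begin{proof}
We rewrite \eqref{eq:Ham} in terms of random variables, then perturb the state, and finally the time.

\medskip
\noindent\textbf{Step 1: Hamilton's equations.} Apply Theorem \ref{thm:Superposition} to $\nu^*(\cdot)$, and write $\omega(t) = (X_t(\omega),P_t(\omega))$. Then $[X_t,P_t] = \nu^*(t)$ and $[X_t] = \mu^*(t)$ for all $t$, and
\begin{equation}
\label{eq:Char}
\nabla_{\nu}\Hb(t,\nu^*(t),u^*(t))(X_t,P_t) = (-\dot P_t,\dot X_t) \quad \text{for a.e. } t, \qquad \nabla\varphi(\mu^*(T))(X_T) = -P_T.
\end{equation}
By \eqref{eq:Integrable}, the map $t \mapsto \|\dot P_t\|_1$ is integrable, so that $t \mapsto P_t$ is continuous in $L^1(\Omega,\R^d)$.

Choose $\rho$ such that $\|X_t\|_{\infty} \leq \rho-1$ for all $t$, and let $R$ be the radius that Theorem \ref{thm:WP} provides for the control $u^*(\cdot)$. For $Z \in L^{\infty}(\Omega,\R^d)$, set
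\begin{equation*}
f_t(Z) := v(t,[Z],u^*(t),Z), \qquad L_t(Z) := L([Z],u^*(t)).
\end{equation*}
By \textbf{(OCP)}-$(i)$,$(ii)$, there is an integrable function $k(t) := C(1+|u^*(t)|^2)$ such that
\begin{equation}
\label{eq:Lip}
\begin{aligned}
\|f_t(Z)\|_{\infty} + |L_t(Z)| & \leq k(t), \\
\|f_t(Z) - f_t(Z')\|_{\infty} + |L_t(Z) - L_t(Z')| & \leq k(t) \|Z-Z'\|_{\infty},
\end{aligned}
\end{equation}
whenever $\|Z\|_{\infty},\|Z'\|_{\infty} \leq R$. In this notation, for bounded $Z$ and $Q$,
\begin{equation*}
\Hb(t,[Z,Q],u^*(t)) = \pair{Q}{f_t(Z)} - L_t(Z).
\end{equation*}
For almost every $t$, we expand this expression around $(X_t,P_t)$ by means of Proposition \ref{prop:Chain} and \eqref{eq:Char}. Varying $Q$ alone gives $\pair{Q-P_t}{f_t(X_t) - \dot X_t} = o(\|Q-P_t\|_{\infty})$, that is $\dot X_t = f_t(X_t)$. Varying $Z$ alone gives
\begin{equation}
\label{eq:R}
\begin{aligned}
\Rcal_t(Z) & := \pair{P_t}{f_t(Z) - f_t(X_t)} - L_t(Z) + L_t(X_t) + \pair{\dot P_t}{Z-X_t} \\
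& \phantom{:}= o(\|Z-X_t\|_{\infty}),
\end{aligned}
\end{equation}
at a rate which may depend on $t$. In the same way,
\begin{equation}
\label{eq:S}
\Scal(Z) := \varphi([Z]) - \varphi([X_T]) + \pair{P_T}{Z-X_T} = o(\|Z-X_T\|_{\infty}).
\end{equation}

\medskip
\noindent\textbf{Step 2: Perturbing the state.} We claim that, uniformly with respect to $s \in [0,T]$,
\begin{equation}
\label{eq:Key}
\Vcal(s,[Z]) - \Vcal(s,\mu^*(s)) \leq -\pair{P_s}{Z-X_s} + o(\|Z-X_s\|_{\infty}).
\end{equation}
Let $\delta := \|Z-X_s\|_{\infty} \in (0,1]$, and set $Y_t := \Phi_t(Z)$, where $\Phi$ is the flow of Theorem \ref{thm:WP} for the control $u^*(\cdot)$ and the initial datum $(s,[Z])$. Then $t \mapsto [Y_t]$ is an admissible trajectory, with $Y_s = Z$, $\dot Y_t = f_t(Y_t)$ and $\|Y_t\|_{\infty} \leq R$. By \eqref{eq:Lip} and Gr\"onwall's lemma,
\begin{equation}
\label{eq:Gronwall}
\|Y_t - X_t\|_{\infty} \leq \Lambda\delta \quad \text{for all } t \in [s,T], \qquad \text{where } \Lambda := \exp \Big( \int_0^T k(t) \dd t \Big).
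\end{equation}
By the product rule along each path and Fubini's theorem, the map $t \mapsto \pair{P_t}{Y_t-X_t}$ is absolutely continuous, with derivative
\begin{equation*}
\pair{\dot P_t}{Y_t-X_t} + \pair{P_t}{f_t(Y_t) - f_t(X_t)} = L_t(Y_t) - L_t(X_t) + \Rcal_t(Y_t).
\end{equation*}
Integrating over $[s,T]$ and using the definition of $\Scal$, we obtain the exact identity
\begin{equation}
\label{eq:Increment}
\begin{aligned}
\int_s^T \big( L_t(Y_t) - L_t(X_t) \big) \dd t & + \varphi([Y_T]) - \varphi([X_T]) \\
& = -\pair{P_s}{Z-X_s} + \Scal(Y_T) - \int_s^T \Rcal_t(Y_t) \dd t.
\end{aligned}
\end{equation}
By \eqref{eq:Tail} and the definition of $\Vcal$, its left-hand side is at least $\Vcal(s,[Z]) - \Vcal(s,\mu^*(s))$.

It remains to bound the last two terms. Take any sequence $(s_n,Z_n)$ such that $\delta_n \to 0$, and let $Y^n$ be the corresponding trajectories. By \eqref{eq:S} and \eqref{eq:Gronwall}, we have $\Scal(Y^n_T)/\delta_n \to 0$. By \eqref{eq:R} and \eqref{eq:Gronwall}, the functions $t \mapsto \Rcal_t(Y^n_t)/\delta_n$, extended by zero on $[0,s_n)$, tend to zero almost everywhere. Moreover, \eqref{eq:Lip} and \eqref{eq:Gronwall} give
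\begin{equation*}
|\Rcal_t(Y^n_t)|/\delta_n \leq \Lambda \big( k(t)(1+\|P_t\|_1) + \|\dot P_t\|_1 \big),
\end{equation*}
and the right-hand side is integrable. Their integrals thus tend to zero by dominated convergence. Since the times $s_n$ were arbitrary, this proves \eqref{eq:Key}.

\medskip
\noindent\textbf{Step 3: Perturbing the time.} By \eqref{eq:Lip}, the function
\begin{equation*}
H(t) := \Hb(t,\nu^*(t),u^*(t)) = \pair{P_t}{\dot X_t} - L_t(X_t)
\end{equation*}
is integrable, so almost every $\tau \in (0,T)$ is a Lebesgue point of both $H$ and $k$. Fix such a time, and then any $h \in \R$ and $\F \in L^{\infty}(\R^d,\R^d;\mu^*(\tau))$. For small $\epsilon>0$, set $s := \tau+\epsilon h$ and $Z := X_{\tau} + \epsilon\F(X_{\tau})$. Then
\begin{equation*}
[Z] = (\Id+\epsilon\F)_{\#}\mu^*(\tau) \qquad \text{and} \qquad Z - X_s = \epsilon\F(X_{\tau}) - \int_{\tau}^s \dot X_t \dd t,
\end{equation*}
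where integrals are oriented. Since $\|\dot X_t\|_{\infty} \leq k(t)$ and $\int_{\tau}^s k(t) \dd t = O(\epsilon)$, we have $\|Z-X_s\|_{\infty} = O(\epsilon)$. Therefore, \eqref{eq:Key} and \eqref{eq:Tail} yield
\begin{align*}
\Vcal(s,[Z]) - \Vcal(\tau,\mu^*(\tau)) & \leq \int_{\tau}^s \big( \pair{P_s}{\dot X_t} - L_t(X_t) \big) \dd t - \epsilon \pair{P_s}{\F(X_{\tau})} + o(\epsilon) \\
& = \int_{\tau}^s H(t) \dd t - \epsilon \pair{P_{\tau}}{\F(X_{\tau})} + o(\epsilon) \\
& = \epsilon \Big( H(\tau) h - \langle \bar\nu^*(\tau),\F \rangle_{L^2(\mu^*(\tau))} \Big) + o(\epsilon).
\end{align*}
The second line holds because $\|P_s - P_t\|_1 \to 0$ uniformly for $t$ between $\tau$ and $s$. The third follows from the choice of $\tau$ and from \eqref{eq:Bary}. Dividing by $\epsilon$ and letting $\epsilon \to 0^+$ completes the proof.
\end{proof}

\subsection{On the time regularity of the value function}

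The proof above uses no regularity of $\Vcal$. This matters, because \textbf{(OCP)} lets the velocity grow as fast as the running cost, in which case $\Vcal$ can be discontinuous. Take $d=m=1$, $U = \R$ and
\begin{equation*}
v(t,\mu,u,x) := u^2, \qquad L(\mu,u) := u^2, \qquad \varphi(\mu) := \int_{\R} \big( (x^2-1)^2 - x \big) \dd\mu(x).
\end{equation*}
These data satisfy \textbf{(OCP)}, as well as the semiconcavity hypotheses \textbf{(R)} of \cite{BF}. Starting from the Dirac mass $\delta_x$ at a time $\tau<T$, a control costs $((x+a)^2-1)^2 - x$, where $a := \int_{\tau}^T u(t)^2 \dd t$ can be any non-negative number. Hence
\begin{equation*}
\Vcal(\tau,\delta_x) = -x \quad \text{for } \tau<T \text{ and } x \leq 1, \qquad \text{whereas} \qquad \Vcal(T,\delta_0) = 1.
\end{equation*}
The map $\Vcal(\cdot,\delta_0)$ jumps upwards at $T$, so it is neither continuous nor semiconcave on $[0,T]$.

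Now let $\mu^0 = \delta_0$, and consider the control $u \equiv 0$ with the state-costate curve $\nu \equiv \delta_{(0,1)}$. The Hamiltonian $\Hb(t,\nu,\cdot)$ vanishes identically, so the maximisation condition holds. For $t<T$, we also have $(0,-1) \in \eth^+\Vcal(t,\delta_0)$ and $\partial_t \Vcal(t,\delta_0) = 0 = -L(\delta_0,0)$, which are the sensitivity relation and the feedback condition of \cite{BF}. Yet this control costs $1$, while the optimal cost is $0$.

Consequently, the statements on regularity, sufficiency, joint semiconcavity and feedbacks in \cite[Proposition 2 and Theorems 6--8]{BF} need a further assumption. The example relies on unbounded controls, and does not affect the results of \cite{BF-Sens}, where $U$ is compact. By Theorem \ref{thm:Main}, the sensitivity relation itself holds under \textbf{(OCP)} alone.


\end{document}
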